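# Removing hidden variables in any units: a sharp threshold for low-rank plus sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage methods for causal structure learning with hidden variables first split the precision matrix into a low-rank part $L$ and a sparse part with at most $d$ non-zero entries per row. Their guarantees require $L$ to be incoherent, a property which depends on the units of measurement. We replace incoherence by a unit-free quantity, the spread $\kappa(L)$. Given $d$ and the exact precision matrix, a randomised algorithm finds the decomposition with polynomially many arithmetic operations whenever $\kappa(L)>4d$. Uniqueness can fail at $4d$ for general symmetric matrices, and at $4d-4$ for precision matrices. For generic hidden effects, the condition holds as soon as every $s$ hidden variables have more than $4ds$ children. When the spread is larger by a logarithmic factor, a second estimator is stable under noise. Under strong faithfulness and conditions on tails, conditioning and sample size, it is consistent for the Markov equivalence class.

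## 1. Introduction

Hidden common causes are a central obstacle to learning a causal directed acyclic graph (DAG) from observational data. Frot, Nandy and Maathuis (2019) showed how to overcome it when the DAG is sparse and the hidden variables are few and influential. Their method, LRpS+GES, writes the precision matrix as a sparse matrix $K_O$ minus a low-rank matrix $L$, using the convex program of Chandrasekaran et al. (2012). It then learns the DAG from $K_O$. The word "influential" is made precise by the incoherence of $L$, which enters their assumptions and organises their simulations.

Incoherence, however, changes when one variable is recorded in grams instead of kilograms. The causal graph does not. We therefore ask: *which property of the causal system itself allows the hidden variables to be removed, and how much of it does an efficient algorithm need?*

The question matters for two reasons. First, the dependence on units is a property of the convex program itself. For every $L\neq0$ there are units in which it is inconsistent for all tuning parameters, and standardising the variables need not help. Second, practitioners can often judge how many variables a confounder affects. They can rarely vouch for its effects being of comparable size.

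Our answer is the spread $\kappa(L)$, the least number of coordinates per dimension occupied by a subspace of the column space of $L$. Its reciprocal is the best squared incoherence obtainable by changing units. Our main result is that, if $K_O$ has at most $d$ non-zero entries per row and $\kappa(L)>4d$, then $K_O$ can be computed from $K_O-L$ with polynomially many arithmetic operations. The positions and sizes of the entries are arbitrary, and $L$ may be indefinite. Over symmetric matrices, $4d$ is also the point at which uniqueness fails, so the computational and identifiability thresholds coincide.

This algorithm needs exact input. For sampled data we give a second estimator, which needs a spread larger by a logarithmic factor. It exploits any units in which $L$ is sufficiently incoherent, without being told what they are.

## 2. Preliminaries

### 2.1. Graphical Models Terminology

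DAGs with the same d-separations form a Markov equivalence class, represented by a completed partially directed acyclic graph (CPDAG). A covariance matrix is *faithful* to a DAG if its vanishing partial correlations are exactly the d-separations. In that case the PC algorithm returns the CPDAG, provided it is told correctly which partial correlations vanish, up to an order equal to the maximum degree (Kalisch and Bühlmann, 2007).

### 2.2. Background on Bases, Subspaces and Random Matrices

We use three published results.

**Fact 1** (Edmonds, 1965). A finite family of vectors of rank $r$ contains $a$ disjoint bases if and only if $|T|\ge a\,(r-\operatorname{rank}T^c)$ for every subfamily $T$.

**Fact 2** (Ivanyos, Qiao and Subrahmanyam, 2018). Given real matrices $\Phi_1,\dots,\Phi_m$ of the same size, a subspace $\mathcal W$ maximising $\dim\mathcal W-\dim\sum_l\Phi_l\mathcal W$ can be found with polynomially many arithmetic operations. The result is stated for square matrices; ours become square on adding zero rows.

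**Fact 3** (Tropp, 2012). Let $Q$ be a sum of independent positive semi-definite $r\times r$ matrices of norm at most $\rho$, with $\mu_-I\preceq\mathbb EQ\preceq\mu_+I$. For $t\ge e\mu_+$,
$$\mathbb P\big(\lambda_{\min}(Q)\le\mu_-/2\big)\le re^{-\mu_-/(8\rho)},\qquad \mathbb P\big(\lambda_{\max}(Q)\ge t\big)\le r(e\mu_+/t)^{t/\rho}.$$

## 3. Problem Statement and Suggested Work

### 3.1. Setup and Notations

There are $p$ observed variables $X_O$ and $h\ge1$ hidden variables $X_H$, all centred, with
$$X_O\leftarrow B_OX_O+D^{1/2}\epsilon+\Gamma X_H.\tag{1}$$
Here $B_O$ is supported on a DAG $\mathcal G_O$ with CPDAG $\mathcal C_O$, and $D$ is positive and diagonal. The error $\epsilon$ has identity covariance and is independent of $X_H$, whose covariance is non-singular. Let $K_O,K_{OH},K_H$ be the blocks of the joint precision matrix and $\Sigma=\operatorname{cov}(X_O)$. Then
$$\Sigma^{-1}=K_O-L,\qquad L=K_{OH}K_H^{-1}K_{OH}^T,\qquad K_{OH}=-(I-B_O)^TD^{-1}\Gamma .$$
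The *children* $ch(S)$ of a set $S$ of hidden variables are the $i$ with $\Gamma_{ia}\ne0$ for some $a\in S$.

We write $[p]=\{1,\dots,p\}$, $t_+=\max(t,0)$, and $\mathbb R^T$ for the vectors supported on $T$. The degree of a matrix is the largest number of non-zero entries in a row or column, diagonal included. The incoherence of $L$ is $inc(L)=\max_i\|Pe_i\|_2$, where $P$ is the orthogonal projector onto the column space $\operatorname{col}(L)$.

The support of a subspace is the set of coordinates on which it does not vanish identically. The **spread** of $L$ is
$$\kappa(L)=\min_{\{0\}\ne\mathcal U\subseteq\operatorname{col}(L)}\frac{|\operatorname{supp}\mathcal U|}{\dim\mathcal U},\qquad\kappa(0)=\infty .$$
A change of units $X_i\mapsto X_i/w_i$ turns $(K_O,L)$ into $(WK_OW,WLW)$, where $W=\operatorname{diag}(w)\succ0$. It preserves the degree, the spread and $\mathcal C_O$.

Finally, LRpS denotes the estimator which minimises the negative Gaussian log-likelihood of $A-B$ plus $\eta(\gamma\|A\|_1+\operatorname{Trace}B)$, over $A-B\succ0$ and $B\succeq0$. Here $\eta,\gamma>0$ and the norm is entrywise.

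### 3.2. Suggested Estimators

If $Lz=0$, then $\Sigma^{-1}z=K_Oz$ is free of confounding. Our first algorithm searches for such vectors $z$. It attaches a random vector of $\mathbb R^{2d}$ to each column. The $d$ unknown entries in a row of $K_O$ can then contaminate only half of the $2d$ directions, wherever those entries lie. The other half suffices to recognise null vectors of $L$.

> **Algorithm 1 (exact input).** *Input:* $M=K_O-L$ and a degree bound $d$. Start with $T=\emptyset$ (finished columns) and $\mathcal V=\{0\}$ (known null vectors). Repeat until $T=[p]$:
>
> 1. Let $\bar e_j$ be the image of $e_j$ in $\mathbb R^p/(\mathcal V+\mathbb R^T)$. Place the indices $j\notin T$ one at a time in boxes $P_1,\dots,P_{2d}$, initially empty, keeping the $\bar e_j$ in each box linearly independent. Stop placing if an index fits in no box.
> 2. If $j$ fits in no box, find for each $a$ a vector $z^a\in\mathcal V$ supported on $\{j\}\cup P_a\cup T$ with $z^a_j=1$. Output the entrywise median of $0,Mz^1,\dots,Mz^{2d}$ as column $j$. Subtract it from column $j$ of $M$, and add $j$ to $T$.
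> 3. If instead all indices fit, draw independent standard Gaussian vectors $v_j\in\mathbb R^{2d}$, $j\notin T$. Let $\mathcal X$ be the space of $p\times2d$ matrices whose $j$th row is a multiple of $v_j$ for every $j\notin T$. Let $\phi_i(Z)$ be the $i$th row of $MZ$. Find a subspace $\mathcal Z\subseteq\mathcal X$ minimising
> $$f(\mathcal Z)=\sum_{i=1}^p\dim\phi_i(\mathcal Z)-2d\dim\mathcal Z,$$
> and enlarge $\mathcal V$ by the columns of the matrices in $\mathcal Z$.

The second algorithm replaces exact null vectors by ridge regressions on random sets of variables.

> **Algorithm 2 (noisy input).** *Input:* an estimate $M$ of $K_O-L$, a degree bound $d$, a noise level $\varepsilon>0$ and an odd integer $R$.
>
> 1. Draw independent sets $I,J\subseteq[p]$, each containing every index independently with probability $1/(32d)$.
> 2. For each $j$, let $y_j\in\mathbb R^J$ minimise $\|[M(e_j-y)]_I\|_2^2+\varepsilon^2\|y\|_2^2$. Form the matrix with columns $M(e_j-y_j)$.
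> 3. Output the entrywise median $\tilde K$ of $R$ independent copies of this matrix.

To estimate $\mathcal C_O$, we take $M$ to be the inverse sample covariance matrix, rescaled to unit diagonal. This input does not depend on the units. We symmetrise $\tilde K$ and keep entry $(i,j)$ only if it is among the $d$ largest in magnitude in both row $i$ and row $j$. Call the result $\hat K_O$. We obtain $\hat{\mathcal C}_O$ by running PC on $\hat K_O^{-1}$, treating partial correlations below a threshold as zero.

### 3.3. Previous Work

*Methods based on incoherence* go back to Chandrasekaran et al. (2011, 2012). For arbitrary supports, the best guarantees require $d\cdot inc(L)^2$ to be below a small constant (Hsu et al., 2011; Chen et al., 2013; Netrapalli et al., 2014). Recent results for latent variable models also rest on incoherence or irrepresentability (Yu and Honorio, 2026; Peng and Shen, 2026). Kong et al. (2023) dispense with incoherence, but treat approximate recovery with randomly located errors. When $L$ has small entries, Ren and Zhou (2012) need fewer samples than we do.

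*Combinatorial conditions* are classical for diagonal $K_O$. The row-deletion condition of Anderson and Rubin (1956) is equivalent to a spread above 2. In matroid theory the spread is known as strength. Barber et al. (2022) give a graphical criterion for identifying effects when the graph is known.

*Rescaling* a subspace to equalise its leverage scores is due to Barthe (1998) and Forster (2002), and Proposition 4.1(a) is a version of their theorem. Hardt and Moitra (2013) use it to find subspaces among outliers. Kelner et al. (2024) use rescaling to repair the Lasso under latent factors. Proposition 4.1(b) adapts the balance condition of Saunderson et al. (2012).

Step 3 of Algorithm 1 combines two existing ideas. Multiplying by an auxiliary code comes from algebraic decoding (Pellikaan, 1992). Minimising $f$ is a Brascamp–Lieb feasibility problem, which we reduce to Fact 2 as in Garg et al. (2018). The main new ingredient is Lemma A.1. Its proof counts parameters in the spirit of Schofield (1992) and of Shearer's inequality. Algorithm 2 is related to proxy adjustment (Miao et al., 2018) and to robust CUR decomposition (Cai et al., 2021).

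## 4. Theoretical Results

Proofs are in Appendix A, except for the counterexamples, which are in Section 5. We first describe what a change of units can do.

**Proposition 4.1.** *Let $L\ne0$ be symmetric.*

*(a) $\inf_W inc(WLW)^2=1/\kappa(L)$, the infimum being over $w\in(0,1]^p$.*

*(b) For all data and tuning parameters, the LRpS estimate satisfies $\hat L_{ii}\le\sum_{j\ne i}|\hat L_{ij}|$ for every $i$. Hence, if $L\succeq0$, there are units in which $\hat L$ cannot converge to $L$.*

**Theorem 4.2.** *(a) Let $K_O$ and $L$ be real symmetric matrices with $\operatorname{degree}(K_O)\le d$ and $\kappa(L)>4d$. With probability one, Algorithm 1 outputs $K_O$ after a number of arithmetic operations polynomial in $p$ and $d$.*

*(b) For every $d\ge1$ there are two different pairs $(K_O,L)$ with the same difference, both with $\operatorname{degree}(K_O)=d$, $L\succeq0$ and $\kappa(L)=4d$. For $d\ge2$ the same holds with $K_O-L\succ0$ and $\kappa(L)=4d-4$.*

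**Corollary 4.3.** *In model (1), suppose that $|ch(S)|\ge k|S|$ for every set $S$ of hidden variables, where $k\ge1$. Then $\kappa(L)\ge k$ for every $(B_O,D)$ and almost all values of the non-zero entries of $\Gamma$. In particular, if $k>4d$ and $\operatorname{degree}(K_O)\le d$, then Algorithm 1 recovers $K_O$ from $\Sigma^{-1}$. This determines $\mathcal C_O$ when $K_O^{-1}$ is faithful to $\mathcal G_O$.*

**Theorem 4.4.** *Let $K_O$ and $L$ be symmetric, with $\operatorname{degree}(K_O)\le d$, $\operatorname{rank}L\le h$ and $\|M-(K_O-L)\|_2\le\varepsilon$. Let $w\in(0,1]^p$ be any vector such that*
$$inc(WLW)^2\le\frac1{512\,d\log(32h)}.\tag{2}$$
*With probability at least $1-p^2e^{-R/8}$, the output of Algorithm 2 satisfies*
$$|\tilde K_{ij}-(K_O)_{ij}|\le\frac{9\varepsilon}{w_iw_j}\quad\text{for all }i,j.$$

In the next result, the model may vary with the sample size $n$.

**Theorem 4.5.** *Assume model (1) with $\operatorname{degree}(K_O)\le d_n$, and (A1)–(A5) below. Take $\varepsilon_n=C\sqrt{(p_n+\log n)/n}$ for a large constant $C$, $R\ge24\log n$, and the threshold $c_n/2$ in PC. Then $\mathbb P(\hat{\mathcal C}_O=\mathcal C_O)\to1$.*

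The assumptions refer to the units in which $\Sigma^{-1}$ has unit diagonal.

- **(A1)** (Sampling) The observations are i.i.d., and $\Sigma^{-1/2}X_O$ is sub-Gaussian with bounded parameter.
- **(A2)** (Conditioning) The eigenvalues of $K_O$ are bounded away from $0$ and $\infty$.
- **(A3)** (Existence of good units) Some $w\in[\tau_n,1]^{p_n}$ satisfies (2).
- **(A4)** (Strong faithfulness) $K_O^{-1}$ is faithful to $\mathcal G_O$. Its non-zero partial correlations of order at most $d_n$ have magnitude at least $c_n\in(0,1]$.
- **(A5)** (Scaling regime) $d_n\sqrt{(p_n+\log n)/n}=o(\tau_n^2c_n)$.

Since $\kappa(L)\ge inc(L)^{-2}$, Theorem 4.2(a) covers every instance with $d\cdot inc(L)^2<1/4$. The first counterexample in part (b) has $d\cdot inc(L)^2=1/4$. The theorem therefore also gives the optimal constant for the incoherent problem with exact input, which to our knowledge had not been attained. It applies equally when $inc(L)$ is arbitrarily close to one.

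By Proposition 4.1(a), a vector satisfying (2) exists whenever $\kappa(L)>512\,d\log(32h)$. Algorithm 2 never computes it. No lower bound on the non-zero eigenvalues of $L$ is needed. Theorems 4.2 and 4.4 also allow $L$ to be indefinite. They thus cover confounding together with the selection mechanism discussed by Frot et al. (2019), which contributes a low-rank term of the opposite sign.

## 5. Examples

### 5.1. The Threshold Cannot Be Lowered

Split $p=4d$ indices into groups $G_1,\dots,G_4$ of size $d$. Let $x$ equal $1$ on $G_1\cup G_2$ and $-1$ elsewhere. Put $L=\mathbf 1\mathbf 1^T$ and $L'=xx^T$, both of spread $4d$. Define symmetric matrices of degree $d$ as follows:

- $K_O$ equals $2$ on $G_1\times G_3$, $G_2\times G_4$ and their transposes, and $0$ elsewhere;
- $K_O'$ equals $-2$ on $G_1\times G_4$, $G_2\times G_3$ and their transposes, and $0$ elsewhere.

Then $K_O-L=K_O'-L'$. For the positive definite case, use this construction with $d-1$ and add a large multiple of $I$ to $K_O$ and $K'_O$. This proves Theorem 4.2(b). Direct sums give examples of every rank.

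### 5.2. Two Causal Graphs with the Same Distribution

Let $d\ge2$, $p=2d$, $K_O=I$ and $L=\tau\mathbf 1\mathbf 1^T$, with $0<\tau<1/p$. Let $x$ have $d$ entries equal to $2$ and $d$ equal to $1/2$, and put $L'=\tau xx^T$. Then $K_O'=K_O-L+L'$ has two diagonal blocks of the form $I+\beta\mathbf 1\mathbf 1^T$ with $\beta\neq0$. No partial correlation vanishes within such a block.

The empty DAG and a union of two complete DAGs thus give the same Gaussian distribution. Each is faithful and has one hidden variable, with $\kappa=2d$.

### 5.3. A Confounder with One Dominant Child

Let $K_O=I$ and $L=uu^T$, where $u=(1/2,\tau,\dots,\tau)^T$ and $0<\tau<1/(2p)$. Then $L_{11}>\sum_{j>1}|L_{1j}|$, so LRpS is inconsistent. Passing to correlations does not help, because $X_1$ has the largest variance and the inequality persists. On the other hand, $\kappa(L)=p$, so Algorithm 1 succeeds for $p\ge5$. For large $p$, Theorem 4.4 applies with $w=(2\tau,1,\dots,1)$.

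Now replace $u$ by $(t/2,\tau/t,\dots,\tau/t)^T$ with $t^2=1+4\delta$, and increase $(K_O)_{11}$ by $\delta>0$. This moves $K_O-L$ by at most $\delta pw_1^2$ in spectral norm. For fixed $p$, an error of order $\varepsilon/w_1^2$ is therefore unavoidable in Theorem 4.4.

## 6. Discussion

We have shown that, with exact input, hidden variables can be removed efficiently under a condition which does not involve units and which is implied, generically, by a count of their children.

Three gaps remain. First, the threshold $4d$ is exact for symmetric matrices, but only exact to within an additive 4 for precision matrices. For identifying a faithful CPDAG, we only locate it between $2d$ and $4d$.

Second, we prove no stability bound for Algorithm 1. The stable estimator loses a factor of order $\log(32h)$, has large constants, and is analysed for $n\gg p$. We have not evaluated either algorithm on data.

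Third, our complexity claims concern the first stage. The cost of PC can still be exponential in the degree.

## Appendix A. Proofs

Let $r=\operatorname{rank}L$. Let $U$ consist of $r$ independent columns of $L$, with rows $u_1,\dots,u_p$, and write $\kappa=\kappa(L)$. The vectors of $\operatorname{col}(L)$ supported on $T$ form a space of dimension $r-\operatorname{rank}(u_i)_{i\notin T}$. Hence
$$|T|\ge\kappa\,\big(r-\operatorname{rank}(u_i)_{i\notin T}\big)\qquad\text{for all }T\subseteq[p].\tag{3}$$
Write $\kappa=a/b$ with integers $a,b$, and take $b$ copies of each $u_i$. By (3) and Fact 1, the copies contain $a$ disjoint bases. Choosing one uniformly gives a random basis $\mathcal B\subseteq[p]$ with
$$\mathbb P(i\in\mathcal B)\le1/\kappa\qquad\text{for all }i.\tag{4}$$
If $L=0$, take $\mathcal B=\emptyset$.

### A.1. Proof of Proposition 4.1

(a) Let $P$ project onto $\operatorname{col}(WLW)$. A subspace of this space with support $T$ has dimension at most $\sum_{i\in T}P_{ii}\le|T|\,inc(WLW)^2$. Thus $inc(WLW)^2\ge1/\kappa$.

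Conversely, fix $\ell>1/\kappa$ and consider, for $t\in[0,\infty)^p$,
$$\Psi(t)=\log\det\Big(\sum_ie^{-t_i}u_iu_i^T\Big)+\ell\sum_it_i .$$
By (4), some basis has total $t$-weight at most $\sum_it_i/\kappa$. Keeping only its terms in the determinant gives $\Psi(t)\ge\text{const}+(\ell-1/\kappa)\sum_it_i$. So $\Psi$ has a minimiser. There, with $w_i=e^{-t_i/2}$, we have $0\le\partial_i\Psi=\ell-P_{ii}$ for every $i$.

(b) Multiply row $i$ and column $i$ of $\hat L$ by $1-t$, and adjust the sparse part to keep the difference fixed. The diagonal of the sparse part is positive, so the penalty changes by at most
$$2\eta t\Big(\gamma\sum_{j\ne i}|\hat L_{ij}|-(1+\gamma)\hat L_{ii}\Big)+O(t^2).$$
Optimality, as $t\downarrow0$, gives the inequality. If $L\succeq0$ is non-zero, some $L_{ii}$ is positive. Taking $w_i$ large relative to the other weights makes $WLW$ violate the inequality strictly. ∎

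### A.2. A Dimension Inequality

**Lemma A.1.** *Let $u_1,\dots,u_p\in\mathbb R^r$ have coordinates in a subfield $\Bbbk$ of $\mathbb R$. Suppose that:*

- *$\mathcal I\subseteq[p]$ is a random set such that $(u_i)_{i\in\mathcal I}$ is always linearly independent, and $x_i:=\mathbb P(i\in\mathcal I)\le1/(4d)$;*
- *$(v_j)$ is a finite family in $\mathbb R^{2d}$ whose coordinates are algebraically independent over $\Bbbk$;*
- *$N_1,\dots,N_p$ are sets of $d$ indices $j$, and no index lies in more than $d$ of them.*

*Let $A_i=\{v_j:j\in N_i\}^\perp$. Then, for all subspaces $C_i\subseteq A_i$,*
$$\dim\sum_iu_i\otimes C_i\ \ge\ 2\sum_ix_i\dim C_i .$$

The subspaces $C_i$ may depend on the $v_j$, and this is the difficulty.

*Proof.* We use induction on $r$. Discard the indices with $x_i=0$, so that all remaining $u_i$ are non-zero. If none remain, as happens when $r=0$, there is nothing to prove.

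Write $c_i=\dim C_i$ and $\mathcal S=\sum_iu_i\otimes C_i$. Choose the $C_i$ to maximise $2\sum_ix_ic_i-\dim\mathcal S$, and suppose that the maximum is positive. Let
$$B_i=\{\beta\in\mathbb R^{2d}:u_i\otimes\beta\in\mathcal S\},\qquad b_i=\dim B_i .$$
Then $\mathcal S=\sum_iu_i\otimes B_i$, and maximality gives $C_i=A_i\cap B_i$. Order the indices so that $b_1\ge b_2\ge\cdots$.

*Step 1: $\mathcal S$ depends on few parameters.* Take the reduced echelon basis of each $B_i$. Each of its vectors $\beta$ has at most $2d-b_i$ entries other than $0$ and $1$. From the vectors $u_i\otimes\beta$, select a basis of $\mathcal S$ greedily in increasing order of $i$. Let $\lambda_i$ be the number selected at index $i$. For every $m$,
$$\sum_{i\ge m}\lambda_i\le\dim\mathcal S-\dim\sum_{i<m}u_i\otimes C_i\le2\sum_{i\ge m}x_ic_i .$$
The last inequality holds because replacing $C_i$ by $\{0\}$ for $i\ge m$ cannot exceed the maximum.

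Let $\mathbb F$ be the field generated over $\Bbbk$ by the entries of the selected $\beta$, and let $t$ be its transcendence degree over $\Bbbk$. The numbers $2d-b_i$ are non-negative and non-decreasing, so summation by parts gives
$$t\le\sum_i\lambda_i(2d-b_i)\le2\sum_ix_ic_i(2d-b_i).\tag{5}$$
Since $\mathcal S$ has a basis over $\mathbb F$, each $B_i$ is defined by linear equations over $\mathbb F$. It therefore has a basis in $\mathbb F^{2d}$.

*Step 2: $\mathcal S$ imposes many conditions on the $v_j$.* Among the coordinates of all the $v_j$, choose a maximal set which is algebraically independent over $\mathbb F$. Call the other coordinates *omitted*. All coordinates are independent over $\Bbbk$, so at most $t$ are omitted.

Fix $i$. Extend a basis $\beta_1,\dots,\beta_{b_i}\in\mathbb F^{2d}$ of $B_i$ to a basis $\beta_1,\dots,\beta_{2d}$ of $\mathbb F^{2d}$. The $2d^2$ numbers $\beta_l^Tv_j$, $j\in N_i$, generate the same field over $\mathbb F$ as the coordinates of $(v_j)_{j\in N_i}$.

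Those with $l\le b_i$ form a $b_i\times d$ matrix of rank $b_i-c_i$. Fix a non-singular submatrix of that order. The $c_i(d-b_i+c_i)$ entries outside its rows and columns are rational functions of the other entries. Hence at least $c_i(d-b_i+c_i)$ coordinates of $(v_j)_{j\in N_i}$ are omitted.

Each $j$ satisfies $\sum_{i:\,j\in N_i}x_i\le1/4$. Consequently,
$$\sum_ix_ic_i(d-b_i+c_i)\le t/4 .$$
Combining this with (5) gives
$$\sum_ix_ic_i(b_i-2c_i)\ge0.\tag{6}$$

*Step 3: passing to a quotient.* Some $c_i$ is positive. Write $c_i=\sum_{\theta\ge0}\mathbf 1\{c_i>\theta\}$ for the first factor $c_i$ in (6). This yields an integer $0\le\theta<\max_ic_i$ with $\sum_{c_i>\theta}x_i(b_i-2c_i)\ge0$. Therefore
$$\sum_ix_i(b_i-2\theta)_+\ \ge\sum_{c_i>\theta}x_i(b_i-2\theta)\ \ge\ 2\sum_ix_i(c_i-\theta)_+\ >\ 0.\tag{7}$$
Let $F=\operatorname{span}\{u_i:b_i>2\theta\}$ and $s=\dim F$. By (7), $s\ge1$.

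Extend $\{i\in\mathcal I:b_i>2\theta\}$ to a basis of $F$, using indices with $b_i>2\theta$. Over this basis, the spaces $u_i\otimes B_i$ form a direct sum inside $\mathcal S\cap(F\otimes\mathbb R^{2d})$. Its dimension is at least $2\theta s+\sum_{i\in\mathcal I}(b_i-2\theta)_+$. Taking expectations and using (7),
$$\dim\big(\mathcal S\cap(F\otimes\mathbb R^{2d})\big)\ge2\theta s+2\sum_ix_i(c_i-\theta)_+ .\tag{8}$$

Delete at most $s$ elements of $\mathcal I$ to make it independent modulo $F$. The new inclusion probabilities satisfy $\bar x_i\le x_i$ and $\sum_i(x_i-\bar x_i)\le s$. The quotient map by $F$ can be written over $\Bbbk$, so the induction hypothesis applies. It shows that the image of $\mathcal S$ in $(\mathbb R^r/F)\otimes\mathbb R^{2d}$ has dimension at least $2\sum_i\bar x_ic_i$.

Since $c_i\le\theta+(c_i-\theta)_+$, the right side of (8) is at least $2\sum_i(x_i-\bar x_i)c_i$. Adding the two bounds gives $\dim\mathcal S\ge2\sum_ix_ic_i$, a contradiction. ∎

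### A.3. Proof of Theorem 4.2(a)

We show that two properties are preserved. First, $\mathcal V\subseteq\ker L$. Second, $M=E-L$, where $E$ is $K_O$ with the columns in $T$ set to zero. Both hold initially.

*Step 2 outputs a correct column.* If $j$ fits in no box, then $\bar e_j$ lies in the span of every box, so the $z^a$ exist. We have
$$(Mz^a)_i=E_{ij}+\sum_{l\in P_a}E_{il}z^a_l .$$
The sets $\{j\},P_1,\dots,P_{2d}$ are disjoint, so at most $d$ of them meet the support of row $i$ of $E$. Hence at most $d$ of the $2d+1$ numbers $0,(Mz^1)_i,\dots,(Mz^{2d})_i$ differ from $E_{ij}$. Their median is $E_{ij}$.

*Step 3 adds only null vectors of $L$.* Write $L=UG$ and let
$$\mathcal Z_0=\{Z\in\mathcal X:LZ=0\}=\{Z\in\mathcal X:GZ=0\}.$$
The field generated by the entries of $L$ is countable. Almost surely, the coordinates of the $v_j$ are algebraically independent over it.

Let $N_i$ be the support of row $i$ of $E$, padded to size $d$ with new indices used for this row only. Give the new indices vectors $v_j$ which preserve algebraic independence. Put $V_i=\operatorname{span}\{v_j:j\in N_i\}$. For $Z\in\mathcal X$, row $i$ of $EZ$ lies in $V_i$, so
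$$\phi_i(Z)\equiv-u_i^TGZ\pmod{V_i}.\tag{9}$$

Take any subspace $\mathcal Z\subseteq\mathcal X$. Let $\mathcal Y=G\mathcal Z\subseteq\mathbb R^{r\times2d}$, and let $a_i$ be the dimension of $u_i^T\mathcal Y$ modulo $V_i$. The space $C_i=(u_i^T\mathcal Y+V_i)^\perp$ has dimension $d-a_i$, and $u_i\otimes C_i$ is orthogonal to $\mathcal Y$ in the trace inner product.

Apply Lemma A.1 with the random basis in (4), for which $\sum_ix_i=r$. It gives
$$2dr-\dim\mathcal Y\ge2\sum_ix_i(d-a_i)=2dr-2\sum_ix_ia_i .$$
So $\dim\mathcal Y\le(2/\kappa)\sum_ia_i$. Since $\kappa>4d$, we get $\sum_ia_i>2d\dim\mathcal Y$ unless $\mathcal Y=\{0\}$.

By (9), $\dim\phi_i(\mathcal Z)\ge\dim\phi_i(\mathcal Z\cap\mathcal Z_0)+a_i$. Also $\dim\mathcal Z=\dim(\mathcal Z\cap\mathcal Z_0)+\dim\mathcal Y$. Thus $f(\mathcal Z)>f(\mathcal Z\cap\mathcal Z_0)$ unless $\mathcal Z\subseteq\mathcal Z_0$. Every minimiser therefore lies in $\mathcal Z_0$.

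*Step 3 enlarges $\mathcal V$.* Let $m=p-|T|\ge1$ and $r_T=\operatorname{rank}(u_i)_{i\in T}$. By symmetry, $r_T$ is also the rank of the columns of $L$ in $T$. Let $\mathcal Z_T$ consist of the matrices in $\mathcal Z_0$ whose rows outside $T$ vanish. Then
$$\dim\mathcal Z_T=2d(|T|-r_T),\qquad\dim\mathcal Z_0\ge m+2d|T|-2dr .$$
Applying (3) to $T^c$ gives $2d(r-r_T)<m/2$. Hence $\dim\mathcal Z_0>\dim\mathcal Z_T+m/2$.

The matrix $E$ has at most $dm$ non-zero entries, so $\sum_i\dim\phi_i(\mathcal Z_0)\le dm$. It follows that $f(\mathcal Z_0)<-2d\dim\mathcal Z_T$. No subspace of $\mathcal Z_T$ has so small a value. A minimiser therefore contains a matrix $Z$ whose rows $z_jv_j^T$, $j\notin T$, are not all zero.

If all columns of $Z$ were in $\mathcal V$, we would have $\sum_{j\notin T}z_j\,\bar e_j\otimes v_j=0$. However, the vectors $\bar e_j\otimes v_j$ are linearly independent for the particular choice $v_j=e_a$, $j\in P_a$. They are therefore independent almost surely, and $\mathcal V$ grows.

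*Cost.* Each round increases $|T|$ or $\dim\mathcal V$, so there are at most $2p$ rounds. Only the minimisation of $f$ goes beyond linear algebra.

For $a\le2d$ and $i\le p$, let $\Phi_{ai}:\mathcal X^{2d}\to(\mathbb R^{2d})^p$ send $(Z^1,\dots,Z^{2d})$ to $\phi_i(Z^a)$, placed in the $i$th slot. Given $\mathcal W\subseteq\mathcal X^{2d}$, let $\mathcal Z$ be the sum of its $2d$ projections. Then $\mathcal W\subseteq\mathcal Z^{2d}$ and $\sum_{a,i}\Phi_{ai}\mathcal W=\bigoplus_i\phi_i(\mathcal Z)$. The subspace supplied by Fact 2 is thus $\mathcal Z^{2d}$ for a minimiser $\mathcal Z$ of $f$. ∎

### A.4. Proof of Corollary 4.3

The column space of $L$ is that of $A\Gamma$, where $A=(I-B_O)^TD^{-1}$. Fix $T\subseteq[p]$. Take a maximum matching of hidden variables to children outside $T$, and let $\nu$ be its size.

Set $\Gamma$ to one on the matching and zero elsewhere. The corresponding $\nu\times\nu$ minor of $A\Gamma$ is then, up to sign, a principal minor of $A$. It is non-zero because $A$ is triangular in a causal order, with non-zero diagonal. This minor is a polynomial in $\Gamma$, so it is non-zero almost everywhere. The vectors of $\operatorname{col}(L)$ supported on $T$ then form a space of dimension at most $h-\nu$.

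By the deficiency form of Hall's theorem, some $S$ satisfies $|S|-|ch(S)\setminus T|=h-\nu$. Hence
$$|T|\ge|ch(S)|-|ch(S)\setminus T|\ge(k-1)|S|+h-\nu\ge k(h-\nu).$$
There are finitely many $T$, so $\kappa(L)\ge k$ almost everywhere. The rest follows from Theorem 4.2. ∎

### A.5. Proof of Theorem 4.4

Let $q=1/(32d)$, let $\ell$ be the right side of (2), and let $N_k$ be the support of row $k$ of $K_O$. Let $\tilde u_k$ be the rows of an orthonormal basis of $\operatorname{col}(WLW)$. Then $\|\tilde u_k\|_2^2\le\ell$, and the $\tilde u_k/w_k$ are the rows of a basis of $\operatorname{col}(L)$. Put
$$I_0=\{k\in I:N_k\cap J=\emptyset\},\qquad J_0=\{k\in J:N_k\cap I=\emptyset\}.$$

*A good event.* We have
$$\sum_{k:\,N_k\cap J\ne\emptyset}\tilde u_k\tilde u_k^T\preceq\sum_{l\in J}\sum_{k\in N_l}\tilde u_k\tilde u_k^T .$$
The right side is a sum of independent terms of norm at most $d\ell$, and its mean has norm at most $1/32$. By Fact 3, its norm exceeds $1/2$ with probability at most $h(e/16)^{1/(2d\ell)}\le1/32$.

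Condition on a $J$ for which this does not happen. Then $\sum_{k\in I_0}\tilde u_k\tilde u_k^T$ has a mean whose eigenvalues are at least $q/2$. By Fact 3, its own eigenvalues are at least $q/4$, except with probability $he^{-q/(16\ell)}=1/32$. The same argument applies to $J_0$.

Fix $i,j$. Each of $N_i\cap J$ and $N_j\cap I$ is non-empty with probability at most $1/32$. So, with probability at least $3/4$, both are empty and both eigenvalue bounds hold.

*The error on this event.* We can write $\tilde u_i=\sum_{k\in I_0}\xi_k\tilde u_k$ with $\|\xi\|_2^2\le4\ell/q\le1$. Setting $x_k=\xi_kw_k/w_i$ gives $x\in\mathbb R^{I_0}$ with
$$L(e_i-x)=0,\qquad\|x\|_2\le1/w_i .$$
Likewise, there is $y^*\in\mathbb R^{J_0}$ with $L(e_j-y^*)=0$ and $\|y^*\|_2\le1/w_j$. If $L=0$, take $x=y^*=0$.

Since $[K_O(e_j-y^*)]_I=0$, the ridge objective at $y^*$ is at most $5\varepsilon^2/w_j^2$. The minimiser therefore satisfies
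$$\|[M(e_j-y_j)]_I\|_2\le\sqrt5\,\varepsilon/w_j,\qquad\|y_j\|_2\le\sqrt5/w_j .$$
The matrix $K_O$ vanishes on $\{i\}\times J$, $I\times\{j\}$ and $I_0\times J$. Hence $(e_i-x)^T(K_O-L)(e_j-y_j)=(K_O)_{ij}$, and
$$e_i^TM(e_j-y_j)-(K_O)_{ij}=x^TM(e_j-y_j)+(e_i-x)^T(M-K_O+L)(e_j-y_j).$$
The right side has magnitude at most $\big(\sqrt5+2(1+\sqrt5)\big)\varepsilon/(w_iw_j)\le9\varepsilon/(w_iw_j)$.

By Hoeffding's inequality, the median of $R$ copies violates this bound with probability at most $e^{-R/8}$. A union bound over $(i,j)$ completes the proof. ∎

### A.6. Proof of Theorem 4.5

The matrix $M$ does not depend on the units, so assume that $\Sigma^{-1}$ has unit diagonal. Let $\rho_n=\sqrt{(p_n+\log n)/n}$, which tends to zero by (A5).

By (A1) and Vershynin (2012, Theorem 5.39), the sample covariance matrix satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_2=O(\rho_n)$ with probability tending to one. By (A2), $\|\Sigma^{-1}\|_2\le\|K_O\|_2=O(1)$. Inverting and rescaling then give $\|M-\Sigma^{-1}\|_2\le\varepsilon_n$ for large $C$.

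By Theorem 4.4 and (A3), with probability tending to one, the symmetrised $\tilde K$ has entrywise error at most $\delta=9\varepsilon_n/\tau_n^2$. An entry of $K_O$ of magnitude above $2\delta$ is estimated to be larger than every zero entry, so it is kept. Thus $\hat K_O-K_O$ has degree at most $2d_n$ and entries of magnitude at most $2\delta$. By (A5),
$$\|\hat K_O-K_O\|_2\le4d_n\delta=o(c_n).$$

Partial correlations are, up to sign, normalised entries of inverses of principal submatrices of $K_O^{-1}$. By (A2), they are all estimated with error $o(c_n)$, uniformly. By (A4), thresholding at $c_n/2$ classifies correctly all those of order at most $d_n$. Faithfulness places the edges of $\mathcal G_O$ in the support of $K_O$, so its maximum degree is below $d_n$. PC therefore returns $\mathcal C_O$. ∎
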